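# Hellinger Spanners: How Many Interventions Survive a Low-Rank Logit Bottleneck

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contextual bandits, logit contrasts, nonlinear optimal design, spanners, regression oracles

## Summary

Suppose that $2^m$ interventions affect a $K$-valued outcome through an $r$-dimensional mediator, with logit slopes at most $B$. How many arms is this problem worth? For fixed $r$, and up to logarithmic factors, the answer is

$$N(r,B,K):=B^{\frac{r-1}{2}}\,\min\{K,B^{r/2}\}^{\frac{r+1}{2r}} .$$

For large outcome alphabets this equals $B^{(3r-1)/4}$. If the learner sees only the reward, the answer is $B^r$.

## Contribution(s)

1. We show that $\widetilde O(N)$ interventions control the Hellinger distance between a given softmax model and every other one, at all interventions.
   Context: Classical optimal design gives a local guarantee in the Fisher metric. Ours is global and needs no clipping.
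2. We prove regret $\widetilde O(\sqrt{NT\mathsf R_{\log}})$ with any log-loss oracle, and a matching lower bound for every $K\ge3$.
   Context: The mediator is known. Constants and powers of logarithms depend on $r$, and we do not claim computational efficiency.
3. We prove matching bounds with $B^r$ in place of $N$ when only rewards are observed.
   Context: This lower bound requires $K\ge 2r+2$.

## Abstract

Koppel and Shi propose exploring a combinatorial intervention set through low-rank contrasts, including contrasts of logits. We determine the minimax price of exploration under low-rank logit contrasts, jointly in the logit scale and the number of outcomes. The upper bound uses a spanner for Hellinger distance, built by a volume-sensitive covering argument. The lower bound uses a full power set of interventions acting through an affine mediator. Together they separate log-loss from square-loss oracles by a polynomial factor, and show that Fisher-optimal design understates the cost of exploration when $r\ge2$.

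## 1 Causal Contextual Bandits with a Logit Bottleneck

At each time $t=1,\dots,T$, a learner sees a context $x_t$, possibly chosen adversarially, and applies $\mathrm{do}(a_t)$ for some $a_t$ in a finite set $\mathcal A$. An outcome $Y_t\in[K]$ is drawn, and pays a known reward $\omega_{Y_t}\in[0,1]$. With $\mu(x,a)$ the interventional mean reward, we study

$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\Big(\max_{a}\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

ContrastSpanner (Koppel & Shi) replaces $|\mathcal A|$ in the regret by a contrast rank $r$, up to an additive span gap. Its minimax analysis uses that *mean-reward* contrasts are linear in low-rank features. For categorical outcomes, such as tokens from a vocabulary, that paper also introduces centered *logit* contrasts and mediator-based logits. Under these the mean reward is nonlinear in the mediator. We ask how much of the power-set barrier low logit rank removes by itself.

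Our **contributions** are a spanner for this model (Section 3) and matching upper and lower regret bounds (Section 4). Table 1 gives the answer.

| Feedback | Outcomes | Effective number of arms |
|---|---|---|
| Outcome (log loss) | fixed $K\ge3$ | $B^{(r-1)/2}$ |
| Outcome (log loss) | $3\le K\le B^{r/2}$ | $B^{(r-1)/2}K^{(r+1)/(2r)}$ |
| Outcome (log loss) | $K\ge B^{r/2}$ | $B^{(3r-1)/4}$ |
| Reward only (square loss) | $K\ge2r+2$ | $B^r$ |

Table 1: An entry $n$ means worst-case regret $\min\{T,\sqrt{nT\log|\mathcal F|}\}$ for a model class $\mathcal F$, up to powers of $\log(2BT)$.

Appendix A discusses related work.

## 2 Logit Contrasts, Oracle Inequalities, and the Limits of Local Design

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^r$, and let $B\ge1$. Let $\mathcal Q$ be the family of *models*

$$Q_k(z)=\frac{\exp(b_k+\langle\theta_k,z\rangle)}{\sum_{l=1}^K\exp(b_l+\langle\theta_l,z\rangle)},\qquad z\in\mathbb B,\quad \|\theta_k\|\le B,\quad b_k\in\mathbb R .$$

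Each $-\log Q_k$ is convex and $2B$-Lipschitz. Write $\mu_Q=\sum_k\omega_kQ_k$.

**Assumption 1** (Logit bottleneck). There is a known mediator $z(x,a)\in\mathbb B$. Under $\mathrm{do}(a)$ at context $x$, the outcome has law $Q^x(z(x,a))$ for some $Q^x\in\mathcal Q$. The map $x\mapsto Q^x$ belongs to a known class $\mathcal F$.

Centered logit contrasts are then linear in $z(x,a)-z(x,a')$, so they have rank at most $r$. The dependence on the context is unrestricted. At each round we keep one action per mediator value, and identify the actions with a finite set $Z\subset\mathbb B$.

**Assumption 2** (Oracles). Before action $z_t$ is chosen, one of the following is available, with a known bound $\mathsf R\ge1$.

1. A square-loss oracle gives $\hat\mu_t:Z\to[0,1]$ with $\mathbb E\sum_t(\hat\mu_t(z_t)-\mu_{Q^{x_t}}(z_t))^2\le\mathsf R_{\rm sq}$. It is trained on rewards.
2. A log-loss oracle gives distributions $\hat q_t(z)$ on $[K]$ with $\mathbb E\sum_t\mathrm{KL}(Q^{x_t}(z_t)\,\|\,\hat q_t(z_t))\le\mathsf R_{\log}$. It is trained on outcomes. We set $\hat\mu_t=\sum_k\omega_k\hat q_{t,k}$.

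These follow from the usual online regret guarantees by taking expectations. For finite $\mathcal F$, exponential weights gives $\mathsf R=O(1+\log|\mathcal F|)$ in both cases. Predictions need not belong to $\mathcal Q$.

We write $H^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2$. Recall that $H$ is a metric and that $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. Throughout, $N=N(r,B,K)\le B^r$, $T\ge2$ and $L=\log(2BT)$. Positive constants $c_r,C_r$ depend only on $r$ and may change between lines.

**Why local design is not enough.** A model has at most $(K-1)(r+1)$ identifiable parameters. This number bounds the Fisher G-optimal width at any fixed model (Kiefer, 1974), whatever the value of $B$. But a distant model can agree with a given one almost everywhere and produce a new outcome at a few interventions. The design must detect these alternatives too.

## 3 Hellinger Spanners

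### 3.1 Spanners and designs

**Proposition 1** (Hellinger spanner). *For every finite $Z\subset\mathbb B$, $P\in\mathcal Q$ and $\varepsilon\in(0,1/2]$, there is $S\subseteq Z$ with $|S|\le C_rN\log^{2r+2}(2B/\varepsilon)$ such that*

$$\max_{z\in Z}H^2(P(z),Q(z))\le C_r\sum_{s\in S}H^2(P(s),Q(s))+\varepsilon\qquad\text{for all }Q\in\mathcal Q .$$

The proof (Appendix C) groups outcomes that are likely in similar regions. There are $O(\min\{K,B^{r/2}\})$ groups, and their regions have bounded total volume. A region of volume $V/B^r$ needs about $V^{(r-1)/(2r)}$ points. Hölder's inequality then gives $N$. Remark 1 shows that this size is optimal up to logarithms.

The next statement allows arbitrary predictions. Define

$$\mathcal E_Q(z):=(\mu_Q(z)-\hat\mu(z))^2\ \ \text{(square loss)},\qquad \mathcal E_Q(z):=H^2(Q(z),\hat q(z))\ \ \text{(log loss)}.$$

In both cases $|\mu_Q-\hat\mu|\le\sqrt{\mathcal E_Q}$.

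**Proposition 2** (Global design). *For every nonempty finite $Z\subset\mathbb B$, every prediction on $Z$ and every $\delta\in(0,1/2]$, there is a distribution $p$ on $Z$ with*

$$\max_{z\in Z}\mathcal E_Q(z)\le\kappa\,\mathbb E_{z\sim p}\mathcal E_Q(z)+\delta\qquad\text{for all }Q\in\mathcal Q. \tag{1}$$

*Here $\kappa=C_rB^r\log^r(2B/\delta)$ for square loss and $\kappa=C_rN\log^{2r+3}(2B/\delta)$ for log loss.*

### 3.2 Algorithm

We combine these designs with inverse gap weighting. Let $\mathsf R$ be the oracle bound and take $\kappa\ge1$ from Proposition 2 with $\delta=T^{-2}$. Set

$$\vartheta=(1+\lceil\log_2T\rceil)\kappa,\qquad\gamma=\sqrt{2\vartheta T/\mathsf R},\qquad\Delta_j=2^j/T\quad(0\le j\le\lceil\log_2T\rceil).$$

**Algorithm 1** (HellingerSpanner). At each round:

1. Obtain the oracle's prediction, a maximizer $\hat z$ of $\hat\mu$, and the gaps $\hat\Delta(z)=\hat\mu(\hat z)-\hat\mu(z)$.
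2. Place each $z$ in layer $Z_j$, where $j$ is the least index with $\hat\Delta(z)\le\Delta_j$.
3. For each nonempty layer, take a design $p_j$ satisfying (1) on $Z_j$.
4. Sample from $p_j$ with probability $\kappa/(\vartheta+\gamma\Delta_j)$. With the remaining probability, play $\hat z$.
5. Pass the feedback to the oracle.

The probabilities in step 4 sum to at most one, by the choice of $\vartheta$.

## 4 Minimax Regret Without Power-Set or Exponential Scaling

### 4.1 Square-loss oracle

**Theorem 1.** *Under Assumptions 1 and 2.1, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le C_rL^{(r+1)/2}\sqrt{B^r\,T\,\mathsf R_{\rm sq}} .$$

The proof (Appendix B) uses only that the mean reward is nearly a low-degree polynomial on each ball of radius about $1/B$.

### 4.2 Log-loss oracle

**Theorem 2.** *Under Assumptions 1 and 2.2, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le C_rL^{r+2}\sqrt{N\,T\,\mathsf R_{\log}}\le C_rL^{r+2}\sqrt{B^{(3r-1)/4}\,T\,\mathsf R_{\log}} .$$

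The proof is in Appendix B. There is no span gap and no clipping level. The last bound depends on $K$ and $|\mathcal A|$ only through the oracle.

### 4.3 Lower bounds

**Theorem 3.** *Let $B\ge C_rL^3$, and let $1\le J\le T$ be an integer. In each case below there are rewards $\omega$, an action set $\{0,1\}^m$, a mediator affine in $a$, a fixed context sequence, and a class with $\log|\mathcal F|\le J\log(T+1)$, such that Assumption 1 holds and:*

*(i) If $K\ge3$, every learner that observes outcomes has, for some member of $\mathcal F$,*

$$\mathrm{Reg}(T)\ge c_r\min\{T,\;L^{-r}\sqrt{NTJ}\}.$$

*(ii) If $K\ge2r+2$, every learner that observes only rewards has, for some member of $\mathcal F$,*

$$\mathrm{Reg}(T)\ge c_r\min\{T,\;L^{-r/2}\sqrt{B^rTJ}\}.$$

When $B<C_rL^3$, all entries of Table 1 are already polylogarithmic.

The construction for (i), given in Appendix D, explains the formula for $N$. Arrange the mediator values in $K$ round clusters of diameter about $K^{-1/r}$, each emitting its own outcome. This is possible for $K$ up to about $B^{r/2}$. A logit of slope $B$ can isolate any of $(BK^{-1/r})^{(r-1)/2}$ caps of a cluster, which gives $N$ caps in total.

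The difficulty is that so steep a logit could also dominate the neighboring clusters. We prevent this by changing all the other logits, in a way that leaves each cluster's outcome unchanged. The observations then give almost no information about which cluster has been selected.

## 5 Conclusion and Future Work

At fixed rank, a logit bottleneck removes the power-set barrier at a polynomial price in the logit scale. We have determined that price up to logarithms. Observing outcomes lowers its exponent from $r$ to a value between $(r-1)/2$ and $(3r-1)/4$, depending on the alphabet. The dependence on growing $r$, efficient computation of the designs, and the case of convex mediator sets remain open.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agarwal, J. Qian, A. Rakhlin, and T. Zhang. The non-linear F-design and applications to interactive learning. *ICML*, 2024.

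S. Amani and C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.

S. Arya and D. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586, 2023.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

P. Boudart, P. Gaillard, and A. Rudi. Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306, 2025.

S. Dong, T. Ma, and B. Van Roy. On the performance of Thompson sampling on logistic bandits. *COLT*, 2019.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

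D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 2000.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 1974.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

A. Koppel and L. Shi. ContrastSpanner: Learning low-rank causal contrasts to alleviate power-set and Eluder barriers.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

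M. Yin, H. Qin, and C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157, 2026.

Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

# Supplementary Materials

## A Further Discussion of Related Work

| Ref. | Setting | What is (and is not) resolved |
|---|---|---|
| **This work** | Rank-$r$ logits, general context class | Matching regret bounds in $B$ and $K$, for fixed $r$. |
| Koppel & Shi; Zhu et al. (2022) | Mean rewards or their contrasts linear in features | Removes the number of actions. Linear logits do not imply this structure. |
| Amani & Thrampoulidis (2021); Boudart et al. (2025) | Parametric multinomial logistic bandits | The latter attain the optimal leading term, with an additive term exponential in the parameter norm. |
| Foster & Krishnamurthy (2021); Yin et al. (2026) | Log-loss oracles for mean losses | First-order regret for finite actions, smoothed benchmarks or semi-bandits. Logit rank is not used. |
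| Agarwal et al. (2024); Qin & Zhang (2026) | Designs for general nonlinear classes | Inequality (1) is a design condition of this kind. We evaluate it for $\mathcal Q$. |
| Sui et al. (2026) | Approximation rank of one softmax matrix | Sharp exponent $r/2$. We show that testing a model against all others has exponent $(3r-1)/4$. |

Table 2: Relation to earlier work.

**Sources of the techniques.** The reduction from designs to regret follows Abe & Long (1999), Foster & Rakhlin (2020), Foster et al. (2021) and Zhu et al. (2022).

The exponent in Lemma 1 is that of Arya & Mount (2023), who refined Dudley's (1974) polytope approximation bound. We need a stronger spanning property, so we give a direct proof. Adding a point to its slope is Minty's (1962) device. Maximal simplices are the barycentric spanners of Awerbuch & Kleinberg (2008). Lemma 2 resembles the Macbeath-region coverings used in polytope approximation.

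Hiding a reward in a cap appears in Dong et al. (2019). Softmax models that classify a grid appear in Sui et al. (2026). Lemma 3 is an apple-tasting argument in the spirit of Helmbold et al. (2000).

## B Proof of Theorems 1–2

### B.1 From designs to regret

Fix a round. Let $Q$ be the true model, $z^\star\in Z_j$ an optimal action, $\pi$ the sampling distribution, and $I=\mathbb E_\pi\mathcal E_Q$. The conditional regret equals

$$(\mu_Q-\hat\mu)(z^\star)-\hat\Delta(z^\star)+\mathbb E_\pi\hat\Delta+\mathbb E_\pi(\hat\mu-\mu_Q).$$

Each layer contributes at most $\kappa/\gamma$ to $\mathbb E_\pi\hat\Delta$, so $\mathbb E_\pi\hat\Delta\le\vartheta/\gamma$. The last term is at most $\sqrt I\le\frac1{2\gamma}+\frac{\gamma I}2$.

Since $\pi\ge\kappa p_j/(\vartheta+\gamma\Delta_j)$, inequality (1) gives

$$(\mu_Q-\hat\mu)(z^\star)\le\sqrt{(\vartheta+\gamma\Delta_j)I}+\frac1T\le\frac{\vartheta}{2\gamma}+\frac{\Delta_j}2+\frac{\gamma I}2+\frac1T .$$

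Also $\Delta_j\le2\hat\Delta(z^\star)+1/T$. So the conditional regret is at most $2\vartheta/\gamma+\gamma I+2/T$. Summing, and using Assumption 2 with $H^2\le\mathrm{KL}$, gives $\mathrm{Reg}(T)\le2\sqrt{2\vartheta T\mathsf R}+2$. The two values of $\kappa$ yield the two theorems. ∎

### B.2 Proof of Proposition 2 for square loss

Fix $z_0\in\mathbb B$ and a real vector $v$ with $\|v\|\le1/(6B)$. For complex $|\zeta|\le2$,

$$\mu_Q(z_0+\zeta v)=\frac{\sum_k\omega_kQ_k(z_0)e^{\zeta\langle\theta_k,v\rangle}}{\sum_kQ_k(z_0)e^{\zeta\langle\theta_k,v\rangle}} .$$

Every exponential is within $1/2$ of $1$, so this function is analytic and bounded by $3$. By Cauchy's estimate, the degree-$D$ Taylor polynomial at $z_0$ approximates $\mu_Q(z_0+v)$ within $\varepsilon=3\cdot2^{-D}$.

Partition $\mathbb B$ into at most $(13B)^r$ pieces of radius $1/(6B)$. The piecewise polynomials of degree $D$, together with $\hat\mu$, span a space of functions on $Z$ of dimension $d\le1+(13B)^r(D+1)^r$. The Kiefer–Wolfowitz theorem gives a distribution $p$ on $Z$ with $\max_Zg^2\le d\,\mathbb E_pg^2$ for every $g$ in this space.

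Since $\mu_Q-\hat\mu$ is uniformly within $\varepsilon$ of such a $g$,

$$\max_Z\mathcal E_Q\le4d\,\mathbb E_p\mathcal E_Q+(4d+2)\varepsilon^2 .$$

Take $D=\lceil C_r\log(2B/\delta)\rceil$. ∎

### B.3 Proof of Proposition 2 for log loss

The prediction $\hat q$ need not be a model, so we cover $Z$ by a few sets on which it is close to one. Let $\nu$ be a finitely supported distribution on $\mathcal Q$, and put $\sigma=\max_{z\in Z}\mathbb E_{Q\sim\nu}\mathcal E_Q(z)$.

**Step 1: Discretize.** Every model satisfies $H^2(Q(z),Q(z'))\le\mathrm{KL}(Q(z)\|Q(z'))\le2B\|z-z'\|$. Choose an $\varepsilon/(2B)$-net $\bar Z\subseteq Z$ of size at most $(1+4B/\varepsilon)^r$. If $\bar z$ is a net point nearest to $z$, then $H(Q(z),Q(\bar z))\le\sqrt\varepsilon$. Averaging the triangle inequality over $\nu$ gives

$$H(\hat q(z),\hat q(\bar z))\le2\sqrt\sigma+\sqrt\varepsilon .$$

**Step 2: Cover by models.** For each $z$, Markov's inequality shows that $P\sim\nu$ satisfies $\mathcal E_P(z)\le2\sigma$ with probability at least $1/2$. So any subset of $\bar Z$ has a model that satisfies this at half of its points. Repeating, we partition $\bar Z$ into $n\le1+\log_2|\bar Z|$ sets $Z^i$, with models $P^i$ such that $\mathcal E_{P^i}\le2\sigma$ on $Z^i$.

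Apply Proposition 1 to each pair $(Z^i,P^i)$, and let $\bar s$ be its bound on the spanner size. On $Z^i$ we have $\mathbb E_\nu H^2(Q,P^i)\le6\sigma$. Hence $X_i:=\max_{Z^i}H(Q,P^i)$ satisfies

$$\mathbb E_\nu X_i^2\le C_r\bar s\sigma+\varepsilon .$$

**Step 3: Combine.** The triangle inequality gives $\max_Z\sqrt{\mathcal E_Q}\le\max_iX_i+4\sqrt\sigma+2\sqrt\varepsilon$. Therefore

$$\mathbb E_\nu\max_Z\mathcal E_Q\le C_rn(\bar s\sigma+\varepsilon)\le\kappa\sigma+\delta \tag{2}$$

for $\varepsilon=c_r(\delta/B)^2$ and the stated $\kappa$.

**Step 4: Dualize.** Consider the vectors $(\max_Z\mathcal E_Q-\kappa\,\mathcal E_Q(z))_{z\in Z}$ for $Q\in\mathcal Q$. By (2), their convex hull misses the open convex set $(\delta,\infty)^Z$. A separating hyperplane has a nonnegative normal. Scaled to a probability vector, this normal satisfies (1). ∎

## C Low-Rank Geometry: Proof of Proposition 1

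Throughout this appendix, $D\ge1$ is a parameter.

### C.1 A volume-sensitive spanner for exponentials

**Lemma 1.** *Let $X$ be a finite subset of an ellipsoid with semi-axes $w_i/B$, where all $w_i\ge1$, and let $V=\prod_iw_i$. There is $S\subseteq X$ with*

$$|S|\le C_rD^rV^{(r-1)/(2r)}\log(2V)$$

*such that, for all affine $f,g$ with slopes of norm at most $B$ and all $z\in X$,*

$$(e^{f(z)}-e^{g(z)})^2\le\sum_{s\in S}\Big[50(r+1)^2(e^{f(s)}-e^{g(s)})^2+2e^{2-2D}(e^{2f(s)}+e^{2g(s)})\Big]. \tag{3}$$

*Proof.* Change coordinates so that the ellipsoid is $\mathbb B$. The admissible slopes then satisfy $|\theta_i|\le w_i$ and $\|\theta\|\le V$. Call a pair of a point $z\in X$ and an admissible slope $\theta$ *tight* if $\langle\theta,z\rangle\ge\max_{X}\langle\theta,\cdot\rangle-D$.

**Step 1: Sort tight pairs into classes.** The pairs with $\|\theta\|\le1$ form one class. For each dyadic $2\le R\le2V$, consider the tight pairs with $R/2<\|\theta\|\le R$. Set $\Gamma=\mathrm{diag}(\sqrt{\min\{w_i,R\}})$ and attach to each pair the segment

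$$\{\Gamma z+t\,\Gamma^{-1}\theta:1\le t\le2\}.$$

It has length at least $\sqrt R/2$ and lies in the box $|y_i|\le3\Gamma_{ii}$.

Choose a maximal family of these segments with mutual distances greater than $1$. Their $\frac12$-neighborhoods are disjoint, have volume at least $c_r\sqrt R$, and lie in the box $|y_i|\le4\Gamma_{ii}$. The family therefore has size at most

$$C_r\frac{\det\Gamma}{\sqrt R}\le C_r\frac{\min\{V,R^r\}^{1/2}}{\sqrt R}\le C_rV^{(r-1)/(2r)} .$$

The last step uses $\min\{V,R^r\}\le V^{(r-1)/r}R$. Assign each pair to a chosen segment within distance $1$ of its own. The pairs assigned to one segment form a class.

**Step 2: Slopes vary little on their class.** We claim that any three pairs $(z,\theta),(z',\theta'),(z'',\theta'')$ in one class satisfy

$$|\langle\theta,z'-z''\rangle|\le26D. \tag{4}$$

This is clear when $\|\theta\|\le1$. Otherwise let $(z_0,\theta_0)$ be the pair of the chosen segment. For some $t,t_0\in[1,2]$, the vectors $\alpha=\Gamma(z-z_0)$ and $\beta=\Gamma^{-1}(t\theta-t_0\theta_0)$ satisfy $\|\alpha+\beta\|\le1$. Thus

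$$\tfrac14\ge\langle\alpha,\beta\rangle=t\langle\theta,z-z_0\rangle+t_0\langle\theta_0,z_0-z\rangle .$$

By tightness, both inner products on the right are at least $-D$. It follows that $\langle\theta_0,z_0-z\rangle\in[-D,3D]$ and $\|\alpha\|^2+\|\beta\|^2\le1+8D\le9D$. The same holds for the other two pairs. So

$$t|\langle\theta,z'-z''\rangle|\le|\langle\beta,\alpha'-\alpha''\rangle|+t_0|\langle\theta_0,z'-z''\rangle|\le18D+8D .$$

**Step 3: Choose the spanner.** For each class, use the seminorm $v\mapsto\sup_\theta|\langle\theta,v\rangle|$, with the supremum over its slopes. By (4) and the volumetric covering bound, its points split into at most $(1+104D)^r$ parts of diameter at most $1$.

In each part choose a simplex of maximal volume within the part's affine hull, and add its vertices to $S$. By Cramer's rule, every point of the part is an affine combination of these at most $r+1$ vertices, with coefficients in $[-1,1]$. The size bound follows from Step 1.

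**Step 4: Verify (3).** By symmetry assume $f(z)\ge g(z)$. Let $h=f-g$, and let $\theta$ be the slope of $f$. At every point,

$$(1-e^{-1})\,e^{\max\{f,g\}}\min\{1,|h|\}\le|e^f-e^g|\le e^{\max\{f,g\}}\min\{1,|h|\}.$$

If $(z,\theta)$ is tight, Step 3 gives $s\in S$ with $f(s)\ge f(z)-1$ and $|h(s)|\ge|h(z)|/(r+1)$. Hence $|e^f-e^g|(z)\le5(r+1)|e^f-e^g|(s)$.

If it is not tight, apply Step 3 to a maximizer of $f$ on $X$. This gives $s\in S$ with $f(s)\ge f(z)+D-1$, so $|e^f-e^g|(z)\le e^{1-D}e^{f(s)}$. Either case implies (3). ∎

### C.2 Grouping outcomes

Fix $P\in\mathcal Q$ with slopes $\theta_k$. Define

$$g_k(z)=\log\frac{\max_{\mathbb B}P_k}{P_k(z)},\qquad\Omega_k=\{z\in\mathbb B:g_k(z)\le D\}.$$

**Lemma 2.** *There are at most $C_r\min\{K,B^{r/2}\}$ ellipsoids, with semi-axes at least $1/B$ and total volume at most $C_r$, and in each of them at most $C_rD^{r+1}$ subsets, called cells, with the following property. Whenever $z\in\Omega_k$, some cell contains $z$ and $\log P_k$ varies by at most $1$ on that cell.*

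*Proof.* Each $g_k$ is convex, $2B$-Lipschitz and nonnegative on $\mathbb B$, and vanishes at some $z_k\in\mathbb B$. The difference $g_l-g_k$ is affine with slope $\theta_k-\theta_l$.

The convex set $\Omega_k$ contains the ball $(1-\frac1{4B})z_k+\frac1{4B}\mathbb B$. John's theorem gives a point $o_k$ and an origin-centered ellipsoid $E_k$ with

$$o_k+E_k\subseteq\Omega_k\subseteq o_k+rE_k .$$

Put $d(k,l)=\langle\theta_k-\theta_l,o_k-o_l\rangle$. Choose a maximal set of *leaders* with $d(k,l)>6D$ for all distinct leaders. Our ellipsoids are $W_l=o_l+33r^2E_l$, for leaders $l$. Their semi-axes are at least $1/B$, because those of $rE_l$ are at least $1/(4B)$.

**Step 1: Count the leaders.** We have

$$d(k,l)\le\tfrac B4\,\|(o_k+\theta_k/B)-(o_l+\theta_l/B)\|^2 .$$

So the leaders give $B^{-1/2}$-separated points of $2\mathbb B$. There are at most $C_rB^{r/2}$ of them, and also at most $K$.

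**Step 2: Bound the volume.** Suppose that $z$ lies in both $o_k+E_k/2$ and $o_l+E_l/2$, and let $h=g_l-g_k$. Then $h(z)\le D$. Also $h(2z-o_k)\ge-D$, since $2z-o_k\in\Omega_k$. Hence $h(o_k)\le3D$. By symmetry $-h(o_l)\le3D$, so $d(k,l)=h(o_k)-h(o_l)\le6D$.

The leaders' sets $o_l+E_l/2$ are therefore disjoint subsets of $\mathbb B$. This gives $\sum_l\mathrm{vol}(W_l)\le C_r$.

**Step 3: Attach each outcome to a leader.** By maximality, each $k$ has a leader $l$ with $d(k,l)\le6D$. With $h=g_l-g_k$, we get $h(o_k)\le6D+h(o_l)\le7D$, while $h\ge-D$ on $o_k+E_k$. Thus

$$|\langle\theta_k-\theta_l,v\rangle|\le8D \tag{5}$$

for $v\in E_k$. Exchanging $k$ and $l$ gives (5) for $v\in E_l$ as well.

For $z\in\Omega_k$ it follows that $g_l(z)\le D+7D+8rD\le16rD$. By convexity, $z_l+(z-z_l)/(16r)\in\Omega_l$. Hence $z-z_l\in32r^2E_l$, and $z\in W_l$.

**Step 4: Form the cells.** Cover $W_l$ by $C_rD^r$ translates of $E_l/(32D)$. Intersect each with $W_l$ and with the sets $\{z\in\mathbb B:j/2\le g_l(z)<(j+1)/2\}$, for integers $0\le j\le32rD$.

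These cells cover $\Omega_k$ for every $k$ attached to $l$. On each of them $g_l$ varies by at most $1/2$. By (5), so does $g_l-g_k$. ∎

### C.3 Proof of Proposition 1

**Step 1: Construct $S$.** Apply Lemma 1 to the points of $Z$ in each cell, using the cell's ellipsoid $W_l$. Let $S$ be the union of the resulting sets. The normalized volumes satisfy $\sum_lV_l\le C_rB^r$. For $n$ ellipsoids, Hölder's inequality gives

$$\sum_lV_l^{\frac{r-1}{2r}}\le n^{\frac{r+1}{2r}}\Big(\sum_lV_l\Big)^{\frac{r-1}{2r}}\le C_rN .$$

So $|S|\le C_rND^{2r+2}$ whenever $D\ge\log(2B)$.

**Step 2: Pass to odds.** Fix $Q\in\mathcal Q$. Define the following functions of $z$:

$$\Phi=1-\Big(\sum_k\sqrt{P_kQ_k}\Big)^2,\qquad O_k=\sum_l\Big(\sqrt{Q_l/Q_k}-\sqrt{P_l/P_k}\Big)^2 .$$

With $H^2=H^2(P,Q)$, they satisfy

$$\tfrac12H^2\le\Phi\le H^2,\qquad\Phi\le P_kO_k\ \text{ for every }k,\qquad\sum_kP_kQ_kO_k=2\Phi. \tag{6}$$

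The first relation follows from $H^2=2(1-\sum_k\sqrt{P_kQ_k})$. For the second, $\Phi$ is the squared distance from the unit vector $\sqrt P$ to the line spanned by $\sqrt Q$, and $P_kO_k$ is its squared distance to one point of that line. The third is Lagrange's identity.

**Step 3: Split the outcomes.** Fix $z\in Z$ and write $\Phi(z)=\sum_kP_k(z)\Phi(z)$. If $z\in\Omega_k$, let $S_k\subseteq S$ be the spanner of the cell provided by Lemma 2. Then $P_k(z)\le eP_k(s)$ for all $s\in S_k$. There are three kinds of outcomes. For the first two we use $\Phi\le1$.

*(a) $z\notin\Omega_k$.* Then $P_k(z)\le e^{-D}\max_{\mathbb B}P_k$. Take a $1/B$-net of $\mathbb B$ with at most $(3B)^r$ points. The Lipschitz bound gives $\sum_k\max_{\mathbb B}P_k\le e^2(3B)^r$. These outcomes contribute at most $e^{2-D}(3B)^r$.

*(b) $z\in\Omega_k$, and $Q_k(s)<P_k(s)/4$ for some $s\in S_k$.* Then

$$P_k(z)\le eP_k(s)\le4e\big(\sqrt{P_k(s)}-\sqrt{Q_k(s)}\big)^2 .$$

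These outcomes contribute at most $4e\sum_{s\in S}H^2(s)$.

*(c) $z\in\Omega_k$, and $Q_k\ge P_k/4$ on $S_k$.* The functions $\frac12\log(Q_l/Q_k)$ and $\frac12\log(P_l/P_k)$ are affine with slopes of norm at most $B$. Summing (3) over $l$ gives

$$O_k(z)\le\sum_{s\in S_k}\Big[50(r+1)^2O_k(s)+2e^{2-2D}\Big(\frac1{P_k(s)}+\frac1{Q_k(s)}\Big)\Big].$$

For $s\in S_k$ we have

$$P_k(z)^2\le4e^2P_k(s)Q_k(s),\qquad P_k(z)\Big(\frac1{P_k(s)}+\frac1{Q_k(s)}\Big)\le5e .$$

By (6), therefore,

$$P_k(z)\Phi(z)\le P_k(z)^2O_k(z)\le C_r\sum_{s\in S}(P_kQ_kO_k)(s)+10e^{3-2D}|S|\,P_k(z).$$

**Step 4: Combine.** Summing over $k$ and using (6) again,

$$H^2(z)\le C_r\sum_{s\in S}H^2(s)+C_r\big(B^re^{-D}+|S|e^{-2D}\big).$$

Since $|S|\le C_rB^rD^{2r+2}$, the last term is at most $\varepsilon$ when $D$ is a sufficiently large multiple of $\log(2B/\varepsilon)$. The multiple depends only on $r$. ∎

## D Information-Theoretic Limits: Proof of Theorem 3

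### D.1 Hidden rewards force regret

Let $\beta=1/(8T)$. A *hiding family of size $N_0$* consists of models $Q^0,\dots,Q^{N_0}$, a nonempty set of *safe* actions, disjoint sets $\mathcal A_1,\dots,\mathcal A_{N_0}$ of unsafe actions, and a default feedback for each action. With $\mathcal A_0=\emptyset$, we require:

- The default feedback pays $1/2$ at safe actions and $0$ elsewhere.
- Under $Q^i$, every action outside $\mathcal A_i$ returns its default with probability at least $1-\beta$.
- For $i\ge1$, some action in $\mathcal A_i$ has mean at least $1-\beta$ under $Q^i$.

**Lemma 3.** *Given a hiding family of size $N_0\ge1$, there are a context sequence and a class with $|\mathcal F|\le(T+1)^J$ on which every learner has worst-case regret at least $\frac1{100}\min\{T,\sqrt{N_0TJ}\}$.*

*Proof.* First suppose $N_0\le T/J$, and let $M=\lfloor\sqrt{T/(JN_0)}\rfloor$. Use $J$ consecutive blocks. Each has $M$ new contexts, and each context is shown $MN_0$ times. Any remaining rounds use one more context, with model $Q^0$.

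Draw the blocks independently. With probability $1/2$, every context of the block has model $Q^0$. Otherwise draw a uniform pair $(x,i)$ with $i\ge1$, give context $x$ the model $Q^i$, and give the others $Q^0$. The support $\mathcal F$ has $(MN_0+1)^J\le(T+1)^J$ elements.

Fix a block, and condition on the learner's random seed and the earlier history. Consider the *default path*, which the learner follows if it receives only default feedback in this block.

*The path has at least $MN_0/2$ unsafe plays.* With probability $1/2$ all contexts have model $Q^0$. The learner then follows the path with probability at least $1-T\beta\ge1/2$, and each unsafe play costs at least $1/4$.

*The path has fewer.* Then for at least half of the pairs $(x,i)$, it never plays in $\mathcal A_i$ at context $x$. Such a pair is drawn with probability at least $1/4$. The learner then follows the path with probability at least $1/2$, and each of the $MN_0$ rounds at $x$ costs at least $1/4$.

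In both cases the block costs at least $MN_0/32$ in expectation. The total is at least $JMN_0/32\ge\sqrt{N_0TJ}/64$. If $N_0>T/J$, apply this argument to $\lfloor T/J\rfloor\ge T/(2J)$ of the sets $\mathcal A_i$. ∎

Below, $\Lambda=10rL$. Unused outcomes receive reward $0$ and intercepts so low that their total probability is at most $e^{-\Lambda}$.

### D.2 Outcome feedback

**Step 1: A power set of clusters.** Let $b$ be the largest integer with

$$2^b\le\min\{K-1,(c_rB/\Lambda^3)^{r/2}\},$$

where $c_r$ is small. The hypotheses give $b\ge1$. Let $G$ be the set of subset sums of the first $b$ vectors in the list $e_1,\dots,e_r,2e_1,\dots,2e_r,4e_1,\dots$. Then $|G|=2^b$. Put

$$n=\sqrt r\,2^{\lceil b/r\rceil}\le2\sqrt r\,|G|^{1/r},\qquad\rho=(24\Lambda)^{-1/2},\qquad\lambda=\frac{B}{n\Lambda},\qquad\eta=\frac{10\Lambda}{\lambda\rho}.$$

For small enough $c_r$ we have $n\le\sqrt B$, $\lambda\ge48n\Lambda$ and $\eta\le1/3$.

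The spherical average of $|\langle v,u\rangle|$ over $v$ is the same for every unit vector $u$, and its Riemann sums converge uniformly in $u$. So there are finitely many vectors $v_i$ with

$$(1-\eta)\rho\le\tfrac12\sum_i|\langle v_i,u\rangle|\le\rho\qquad\text{for all unit }u .$$

The set $F=\{\sum_i(a_i-\frac12)v_i:a_i\in\{0,1\}\}$ thus lies in $\rho\mathbb B$. For each unit $u$, it has a point whose inner product with $u$ is at least $(1-\eta)\rho$.

The set $G+F$ is an affine image of a cube $\{0,1\}^m$. Each $y\in G+F$ is within distance $n$ of every point of $G$, including $0$. We take $z=y/n$ as the mediator. Logits may then have slope up to $B/n=\lambda\Lambda$ in $y$.

**Step 2: Different logits with the same labels.** Fix $o\in G$. Let

$$\psi(y)=\phi(\|y-o\|),\qquad\phi(t)=(1+t)\log(1+t)-t .$$

At distance $t\le n$ from $o$, the gradient has norm $\log(1+t)\le\Lambda$. The Hessian has radial eigenvalue $1/(1+t)$ and tangential eigenvalues $\log(1+t)/t$. Hence

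$$\frac{I}{1+t}\preceq\nabla^2\psi\preceq\frac{\Lambda I}{1+t}.$$

Introduce one outcome for each $g\in G$, with logit

$$\ell_g(y)=\lambda\big[\psi(g)+\langle\nabla\psi(g),y-g\rangle\big].$$

Let $y\in g+F$ and $t=\|y-o\|$. For $g'\ne g$, put $d=\|y-g'\|\ge1/2$. Taylor's theorem gives

$$\psi(y)-\frac{\ell_g(y)}\lambda\le\frac{\rho^2\Lambda}{2(1+t-\rho)}\le\frac1{24(1+t)}, \tag{7}$$

$$\psi(y)-\frac{\ell_{g'}(y)}\lambda\ge\frac{d^2}{2(1+t+d)}\ge\frac1{12(1+t)}.$$

Therefore $\ell_g(y)-\ell_{g'}(y)\ge\lambda/(48n)\ge\Lambda$. So outcome $g$ dominates the other grid outcomes on $g+F$, for every choice of $o$.

**Step 3: Hide a reward.** For a unit vector $u$, add an outcome $\star$ with logit

$$\ell_\star(y)=\tfrac\lambda{10}\big(\langle u,y-o\rangle-(1-2\eta)\rho\big).$$

On a cluster $g+F$ with $g\ne o$ we have $t\ge1/2$. Convexity gives $\phi(t)\ge2t\phi(1/2)\ge t/5$. By (7),

$$\ell_g(y)-\ell_\star(y)\ge\lambda\Big(\frac t5-\frac1{36}-\frac t{10}\Big)\ge\frac\lambda{45}\ge\Lambda .$$

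On $o+F$ we have $\ell_o=0$. There, $\ell_\star\le-\Lambda$ outside the cap

$$\mathcal A_{o,u}=\{y\in o+F:\langle u,y-o\rangle>(1-3\eta)\rho\}.$$

By Step 1, $\ell_\star\ge\Lambda$ at some point of this cap.

**Step 4: Count the hiding places.** Give reward $1$ to outcome $\star$, reward $1/2$ to outcome $0\in G$, and reward $0$ to the rest. The cluster $0+F$ is safe, and the default on $g+F$ is $g$. For $Q^0$, use any $o$ and treat $\star$ as unused. All exceptional probabilities are at most $(|G|+1)e^{-\Lambda}\le\beta$.

Every point of $\mathcal A_{o,u}$ is at distance less than $\rho\sqrt{6\eta}$ from $o+\rho u$. Let $o$ range over $G\setminus\{0\}$, and let $u$ range over a maximal $2\sqrt{6\eta}$-separated set of unit vectors. The caps are disjoint, so we obtain a hiding family of size

$$N_0\ge c_r|G|\,\eta^{-(r-1)/2}\ge c_r|G|^{\frac{r+1}{2r}}\big(B/\Lambda^{5/2}\big)^{\frac{r-1}2}\ge c_rN/L^{2r}.$$

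Lemma 3 proves part (i). ∎

**Remark 1** (The spanner size is optimal). Let $B$ be large, take $T=\lceil B^{2r}\rceil$, and discard caps if necessary so that $N_0\le B^r$. A set $S$ with fewer than $N_0$ points misses the cap of some $Q^i$. Then $\sum_{S}H^2(Q^0,Q^i)\le4\beta|S|\le B^{-r}$, whereas $\max H^2(Q^0,Q^i)\ge(1-2\beta)^2\ge1/2$. So Proposition 1 with $\varepsilon\le1/4$ requires $|S|\ge c_rN/\log^{2r}(2B)$ when $K\ge3$.

### D.3 Reward feedback

Let $n\ge2$ be the largest power of two with $4r\Lambda n\le B$. By binary expansion, the grid $\{0,\dots,n-1\}^r$ is a linear image of a cube. Use the mediator $z=y/(\sqrt r\,n)$, which permits slopes up to $4\sqrt r\Lambda$ in $y$.

For a nonzero integer point $o$, use the following $2r+2$ outcomes:

- one with reward $1$ and logit $0$;
- $2r$ with reward $0$ and logits $\pm2\Lambda(y_i-o_i)-\Lambda$;
- one with reward $1/2$ and logit $h(0)+\Lambda-4\Lambda\sum_iy_i$, where $h(y)$ is the maximum of the other $2r+1$ logits.

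At $y=0$ the last outcome leads by $\Lambda$. At any other grid point its logit is at most $h(y)-\Lambda$, because $h(0)\le h(y)+2\Lambda\|y\|_1$. At $y=o$ the first outcome leads by $\Lambda$. At all remaining grid points, some zero-reward outcome leads both rewarding outcomes by at least $\Lambda$.

Take $\{0\}$ as the safe set, and the other $n^r-1\ge c_r(B/L)^r$ grid points as singleton hiding places. For $Q^0$, take $o$ outside the grid. The exceptional probabilities are at most $(2r+2)e^{-\Lambda}\le\beta$. This is a hiding family for reward feedback, and Lemma 3 proves part (ii). ∎
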